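# THE LIMITING BEHAVIOUR OF BARRIER-PROJECTIVE METHODS: ITERATED LOGARITHMS ON THE ORTHANT AND NON-CONVERGENCE ON THE SEMIDEFINITE CONE

Claude

*Autonomous unpublished manuscript*

Barrier-projective methods generated by the exponential transformation of space are studied without convexity, strict complementarity or second-order conditions. It is proved that any gradient trajectory of an exponential sum (more generally, of a smooth tame function of exponentials) which exists for all positive time is a combination of iterated logarithms of time with orthogonal coefficients, up to a remainder of finite length. For analytic problems on the orthant this gives the asymptotic form of every coordinate of a bounded trajectory, if the initial point is admissible or the constraints are regular. A discrete analogue is obtained for small constant steps. On the cone of positive semidefinite matrices the corresponding method is shown to reproduce any polynomial dynamical system on a sphere. For a suitable polynomial objective, no trajectory starting in a certain open set has a Kuhn–Tucker point among its limit points.

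## INTRODUCTION

Evtushenko and Zhadan [1] construct numerical methods by removing a constraint $x\in\Pi$ with a substitution $x=\xi(y)$ and applying gradient projection in the new space. For the orthant they consider two substitutions, a quadratic one and an exponential one. Their theorem on local exponential convergence covers the first. It does not apply to the second, which gives the continuous form of Dikin's affine scaling method [2].

The exponential substitution sends the boundary to infinity. Arguments which combine a change of variables with the Łojasiewicz inequality at a finite limit point, as in [3], are therefore unavailable. The results of [4]–[6] on approach to Kuhn–Tucker points require convexity, a special quadratic structure, isolated stationary points or strict complementarity. The direction, rate and non-oscillation of analytic gradient trajectories are studied in [7]–[9], also near a finite limit point. At infinity, iterated logarithms have been found, up to a bounded remainder, for two convex problems: logistic regression [10] and the flow of metrics on quiver representations [11].

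In Sections 1 and 2 we show that iterated logarithms describe all continuable gradient trajectories of tame functions of exponentials, convex or not, and that the remainder converges. In Section 3 this is applied to bounded trajectories of the methods of [1], with analytic equality constraints. In Section 4 we show that even convergence is lost when the orthant is replaced by the semidefinite cone. Muramatsu [12] showed that the discrete affine scaling algorithm can converge to a non-optimal point of a linear semidefinite problem. In the examples given here the objective is a non-convex polynomial, and the differential equation itself fails.

Several ideas are borrowed. The function $\psi$ in Section 2 is modelled on the control function of Kurdyka, Mostowski and Parusiński [7]. Inequality (2.6) is related to the monotonicity of the normalized margin in [13, 14]. Spiralling gradient trajectories for specially chosen singular plane metrics were found by Grandjean [15], and isometric embeddings were used to prescribe dynamics by Tao [16].

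## 1. TAME SETS UNDER THE EXPONENTIAL TRANSFORMATION OF SPACE

Let $\mathbb E^n_+$ and $\mathbb E^n_{++}$ be the closed and open positive orthants of the Euclidean space $\mathbb E^n$. Components are denoted by superscripts, and $\ln$ and $\exp$ act on vectors componentwise. We put $D(x)=\operatorname{diag}(x^1,\dots,x^n)$ and $x^{[a]}=\exp\langle a,\ln x\rangle$. The letters $C$ and $c$ denote positive constants which may change from line to line.

Fix a subfield $\mathbb K\subset\mathbb R$. A subspace with a basis in $\mathbb K^n$ is called a $\mathbb K$-subspace. A set or function is called *tame* if it is definable in the structure $\mathbb R_{\rm an}^{\mathbb K}$. This means that it is described by a first-order formula involving polynomials, powers with exponents in $\mathbb K$, and restrictions to compact cubes of functions analytic near those cubes. For $\mathbb K=\mathbb Q$ the tame sets are the globally subanalytic sets.

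This structure is o-minimal and polynomially bounded [17]. We use the following properties [17, 18].

**(T1)** A tame subset of the line is a finite union of points and intervals, whose number is bounded in a tame family. A tame function is $C^1$ outside a tame set of lower dimension. The frontier of a tame set has lower dimension than the set.

**(T2)** From a tame family of non-empty sets one can select points by a tame function of the parameter.

**(T3)** For a tame family of positive functions $h_b(t)$, $t\ge1$, we have $h_b(t)\sim c(b)t^{w(b)}$ as $t\to\infty$. Here $c(b)>0$, and $w(b)$ takes finitely many values, all in $\mathbb K$.

Let $Z\subset\mathbb E^N_{++}$ be a tame $C^1$ submanifold. Let $P(z)$ be the orthogonal projector on to the tangent space of $\ln Z$ at $\ln z$. This space is $D^{-1}(z)T_zZ$, so $P$ is tame.

**Lemma 1.** *There are a finite family $\mathcal V$ of $\mathbb K$-subspaces and a constant $C$ such that, for any $z\in Z$ and $\Lambda\ge1$, some $V\in\mathcal V$ satisfies*
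$$\operatorname{dist}(\ln z,V)\le C\Lambda,\qquad \|v-P(z)v\|\le e^{-\Lambda}\|v\|\quad\forall v\in V. \tag{1.1}$$

**Proof.** For a $\mathbb K$-subspace $U$, take a basis $\nu_j\in\mathbb K^N$ of $U^\perp$. Let $\Delta_U(z)$ be the largest of the numbers $1$ and $z^{[\pm\nu_j]}$. This function is tame, and $\ln\Delta_U(z)$ lies between two positive multiples of $\operatorname{dist}(\ln z,U)$. Consider the tame family
$$Z_b=\{z\in Z:\ \|P(z)-Q\|\le\varepsilon\},\qquad b=(Q,\varepsilon),$$
where $Q$ is a matrix and $\varepsilon>0$.

For those $b$ for which $\Delta_U$ is unbounded on $Z_b$, property (T2) gives a tame family of curves $\gamma_b(t)\in Z_b$ with $\Delta_U(\gamma_b(t))\ge t$. By (T3), $\ln\gamma_b(t)=w\ln t+O(1)$, where $w$ belongs to a finite set $W(U)\subset\mathbb K^N$ independent of $b$. Clearly $w\notin U$.

The vector $t\,d\ln\gamma_b/dt$ is tame, so its components have limits. By l'Hôpital's rule it tends to $w$. It is tangent to $\ln Z$, and hence $\|w-Qw\|\le\varepsilon\|w\|$. Therefore
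$$\|w-P(z)w\|\le2\varepsilon\|w\|\qquad\forall z\in Z_b. \tag{1.2}$$

Let $\mathcal V$ consist of the subspaces obtained from $\{0\}$ by steps $U\to U+\mathbb Rw$, $w\in W(U)$. This family is finite. Given $b$, we make these steps using the curves $\gamma_b$ until we reach a subspace $V$ for which $\Delta_V$ is bounded on $Z_b$. Only finitely many bases arise in this way. Thus (1.2) gives $\|(I-P(z))|_V\|\le C\varepsilon$ on $Z_b$, with $C$ independent of $b$.

For fixed $\varepsilon$, finitely many sets $Z_b$ cover $Z$. Consequently
$$H(\varepsilon)=\sup_{z\in Z}\ \min\{\Delta_V(z):\ V\in\mathcal V,\ \|(I-P(z))|_V\|\le\varepsilon\}$$
is finite for every $\varepsilon>0$. The function $H$ is tame and monotone, so (T3) gives $H(\varepsilon)\le\varepsilon^{-C}$ for $\varepsilon\le1/e$. It remains to put $\varepsilon=e^{-\Lambda}$. □

Now let $M\subset\mathbb E^n_{++}$ be a tame $C^1$ submanifold, possibly an open set.

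**Definition 1.** *A vector $q\in\mathbb E^n$ is a logarithmic gradient of a function $F$ at $x\in M$ if $dF=\langle q,d\ln x\rangle$ on $T_xM$. A real number is an asymptotic critical value of $F$ if it is the limit of $F(x_k)$ along a sequence at whose points there are logarithmic gradients $q_k\to0$.*

**Lemma 2.** *Let $F$ be a tame $C^1$ function on $M$, and let $\pi$ be the orthogonal projector on to a $\mathbb K$-subspace $E$. In* (a) *and* (b) *let $F(x)>0$, and let $p$ be any logarithmic gradient of $\ln F$ at $x$.*

(a) *There are a finite family $\mathcal V$ of $\mathbb K$-subspaces of $E\times\mathbb R$ and a constant $C$ such that, for any $x$ and $\Lambda\ge1$, some $V\in\mathcal V$ satisfies*
$$\operatorname{dist}\big((\pi\ln x,\ln F(x)),V\big)\le C\Lambda,$$
$$|\langle p,v\rangle-m|\le C\big[e^{-\Lambda}(1+\|p\|)+\|p-\pi p\|\big]\,\|(v,m)\|\qquad\forall(v,m)\in V.$$

(b) *There are constants $C,c$ such that $|\ln F(x)|\ge C$ implies $\|p\|\ge c$.*

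(c) *The function $F$ has finitely many asymptotic critical values.*

**Proof.** (a) Apply Lemma 1 to the graph $Z$ of $F$ over the set where $F>0$. The vector $(p,-1)$ is normal to $\ln Z$. Hence, on the subspace $V'$ given by that lemma,
$$|\langle p,v'\rangle-m|\le e^{-\Lambda}(1+\|p\|)\|(v',m)\|.$$
Let $V$ be the projection of $V'$ on to $E\times\mathbb R$. Each $(v,m)\in V$ has a preimage $(v',m)\in V'$ of norm at most $C\|(v,m)\|$, and $\langle p,v'-v\rangle=\langle p-\pi p,v'\rangle$. This proves (a).

(b) Take $E=\mathbb E^n$ and fix a large $\Lambda$. If $|\ln F(x)|>C\Lambda$, then $V$ contains a vector $(v,1)$. Since $\mathcal V$ is finite, its norm can be bounded independently of $x$ and $\Lambda$. Thus $1\le C\|p\|+Ce^{-\Lambda}(1+\|p\|)$, which proves (b).

(c) The asymptotic critical values form a tame set. Suppose that it contains an interval $J$. For each $\varepsilon>0$, all but finitely many $s\in J$ are values of $F$ at points having a logarithmic gradient of norm at most $\varepsilon$. Select such points $\gamma(s,\varepsilon)$ by (T2).

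By (T1), $\gamma$ is defined and $C^1$ on a rectangle $J'\times(0,\varepsilon_0]$, where $J'$ is a compact interval of positive length. By (T3), $\max_{J'}\|\ln\gamma\|=O(\ln(1/\varepsilon))$. Each $\gamma^i(\cdot,\varepsilon)$ has a bounded number of intervals of monotonicity. Integrating $1\le\varepsilon\|\partial\ln\gamma/\partial s\|$ over $J'$, we obtain $|J'|=O(\varepsilon\ln(1/\varepsilon))$. This is impossible as $\varepsilon\to0$. □

## 2. THE ASYMPTOTIC FORM OF GRADIENT TRAJECTORIES

We argue by induction on the dimension. For this we need a class of approximate trajectories which is preserved when the principal direction of motion is removed. It will also contain the discrete method.

Let $M$, $F$, $E$ and $\pi$ be as in Lemma 2. Fix $C_0\ge0$ and put
$$\beta(z)=\max\{1/2,\ 1-C_0e^{-|z|}\},\qquad \|p\|_\eta^2=\sum_i\beta(\eta^i)(p^i)^2.$$
Let $\eta(t)\in E$ and $\varphi(t)>0$ be locally Lipschitz on a half-line, with $\varphi(t)\to0$ as $t\to\infty$. We impose two conditions for almost all sufficiently large $t$.

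**Condition 1.** *The inequality $-\dot\varphi\ge\|\dot\eta\|_\eta^2$ holds.*

**Condition 2.** *Whenever $-\dot\varphi<\varphi^{3/2}$, there are a point $x\in M$ and a logarithmic gradient $q$ of $F$ at $x$ such that*
$$\|\pi\ln x-\eta\|\le C\varphi^{1/2},\qquad |F(x)-\varphi|+\|q+\dot\eta\|\le C\varphi^{3/2}.$$

Put $\ln_1t=\ln t$ and $\ln_{j+1}t=\ln\ln_jt$. We write $A\doteq B$ if $A-B$ has finite total variation on a half-line. In particular, $A-B$ then has a limit.

**Lemma 3.** *Under Conditions* 1 *and* 2 *there are $l\ge0$ pairwise orthogonal non-zero vectors $v_1,\dots,v_l\in E\cap\mathbb K^n$ such that*
$$\eta(t)\doteq-\sum_{j=1}^lv_j\ln_jt,\qquad t\varphi(t)\to\|v_1\|^2, \tag{2.1}$$
*where $v_1=0$ if $l=0$. For given $M$, $F$ and $E$, only finitely many systems $(v_1,\dots,v_l)$ can occur.*

**Proof.** Introduce a new time by $d\sigma=\varphi\,dt$, and denote $d/d\sigma$ by a prime. Put
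$$\rho=-\ln\varphi,\qquad R=\rho',\qquad p=-\eta',\qquad \zeta=-\eta/\rho.$$
Relations involving derivatives are understood to hold at almost all sufficiently late instants. Condition 1 becomes $R\ge\|p\|^2_\eta\ge\|p\|^2/2$.

Call an instant *slow* if $R<e^{\rho/2}$. Condition 2 applies at such instants, and $\|p\|\le Ce^{\rho/4}$. It follows that $F(x)>0$ and that the logarithmic gradient $\tilde p=q/F(x)$ of $\ln F$ satisfies
$$\|\pi\ln x-\eta\|+|\ln F(x)+\rho|+\|\tilde p-p\|\le Ce^{-\rho/4}. \tag{2.2}$$
By Lemma 2(b), $\|p\|\ge c$ at slow instants. Hence at all instants
$$R\ge c,\qquad 1+\|p\|\le C\sqrt R. \tag{2.3}$$
We may therefore take $\rho$ as the independent variable. The vector $\omega=p/R=-d\eta/d\rho$ is bounded, and so is $\zeta$.

At a slow instant, Lemma 2(a) and (2.2) give, for any $1\le\Lambda\le\rho/4$, a subspace $V\in\mathcal V$ such that
$$\operatorname{dist}((\zeta,1),V)\le C\Lambda/\rho,\qquad |\langle p,w\rangle-m|\le Ce^{-\Lambda}R\,\|(w,m)\|\quad\forall(w,m)\in V. \tag{2.4}$$

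*Step 1. The vector $\zeta$ has a limit.* Taking $\Lambda=\sqrt\rho$ in (2.4), we find
$$\langle\omega,\zeta\rangle=1/R+O(\rho^{-1/2}). \tag{2.5}$$
This also holds at the other instants, where $\omega$ and $1/R$ are $O(e^{-\rho/4})$. We have $\|\omega\|_\eta^2\le1/R$ and $(1-\beta(\eta^i))|\zeta^i|\le C/\rho$. Consequently
$$\tfrac12\|\omega-\zeta\|^2\le\|\omega-\zeta\|^2_\eta\le\frac1R-2\langle\omega,\zeta\rangle+\|\zeta\|^2+\frac C\rho\le-\langle\zeta,\omega-\zeta\rangle+\frac C{\sqrt\rho}. \tag{2.6}$$
Since $d\zeta/d\ln\rho=\omega-\zeta$, integration shows that this derivative is square integrable with respect to $\ln\rho$.

Let $v\ne0$ be a limit point of $\zeta$. On a sequence of unit intervals of $\ln\rho$, the vector $\zeta$ tends uniformly to $v$, and $\omega-\zeta$ tends to zero in mean square. Thus there are instants along which $\zeta\to v$ and $\omega\to v$. By (2.5), $1/R\to\|v\|^2$. These instants are therefore slow, and along them
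$$p\to a:=v/\|v\|^2. \tag{2.7}$$
We may assume that the subspace in (2.4), with $\Lambda=\sqrt\rho$, is the same at all of them. Then $(v,1)\in V$, and $\langle a,w\rangle=1$ whenever $(w,1)\in V$. This means that $v$ is the point of least norm of the affine space $\{w:(w,1)\in V\}$.

All limit points thus belong to a finite subset of $E\cap\mathbb K^n$ determined by $\mathcal V$. The limit set is connected, so $\zeta$ tends to one of these points. We denote it by $v$.

*Step 2. An exponential estimate.* Choose $0<\delta\le1/4$ smaller than every non-zero $|v^i|$, and put $\Lambda=\delta\rho$ in (2.4). Then $\operatorname{dist}((v,1),V)\le C\delta+o(1)$. Since $\mathcal V$ is finite, a sufficiently small $\delta$ forces $(v,1)\in V$. Hence $b=\langle p,v\rangle$ satisfies
$$|b-1|\le Ce^{-\delta\rho}R. \tag{2.8}$$
At instants which are not slow this follows from (2.3).

Suppose that $v=0$, as is always the case when $\dim E=0$. Then $R\ge ce^{\delta\rho}$. Thus $\|\omega\|\le Ce^{-\delta\rho/2}$ and $-\dot\varphi\ge c\varphi^{2-\delta}$, which gives (2.1) with $l=0$. From now on let $v\ne0$.

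*Step 3. Removal of the direction $v$.* Let $\hat\eta$ and $\hat p$ be the projections of $\eta$ and $p$ on to $\hat E=E\cap v^\perp$. Then $p=\hat p+ba$. If $v^i=0$, then $\hat\eta^i=\eta^i$ and $\hat p^i=p^i$. If $v^i\ne0$, then $1-\beta(\eta^i)\le C_0e^{-\delta\rho}$. It follows that
$$R\ge\|\hat p\|^2_{\hat\eta}+b^2\|a\|^2-Ce^{-\delta\rho}R.$$
Put $\psi=-\rho-\langle a,\eta\rangle+e^{-\delta\rho/2}$. Using $b^2-b\ge b-1$ and (2.8), we obtain
$$-\psi'=R-b\|a\|^2+\frac\delta2e^{-\delta\rho/2}R\ \ge\ \|\hat p\|^2_{\hat\eta}+\frac\delta4e^{-\delta\rho/2}R. \tag{2.9}$$
So $\psi$ is strictly decreasing.

Along the sequence (2.7) we have $\ln(Fx^{[-a]})=\psi+o(1)$, and the logarithmic gradient $\tilde p-a$ of this function tends to zero. By Lemma 2(b), $\psi$ is bounded along that sequence. Hence $\psi$ has a finite limit $\psi_*$. Moreover, $e^{\psi_*}$ is an asymptotic critical value of $Fx^{[-a]}$, so there are finitely many possibilities for it.

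The right-hand side of (2.8) is integrable with respect to $\sigma$. Putting $\kappa=\|v\|^{-2}$, we conclude that
$$\langle v,\eta\rangle\doteq-\sigma,\qquad\rho\doteq\kappa\sigma,\qquad\eta\doteq\hat\eta-\kappa\sigma v. \tag{2.10}$$
In particular, $\sigma\to\infty$.

Let $\hat\varphi=\psi-\psi_*$ and $\hat F=\ln(Fx^{[-a]})-\psi_*$. The function $\hat F$ is tame on the tame open subset $\hat M\subset M$ where $F>0$ and $|\hat F|<1$. We claim that $\hat\eta(\sigma)$ and $\hat\varphi(\sigma)$ satisfy Conditions 1 and 2 for $\hat M$, $\hat F$ and $\hat E$.

Condition 1 is contained in (2.9). Suppose that $-\hat\varphi'<\hat\varphi^{3/2}$. Since $-\psi'\ge R-C\sqrt R$, the number $R$ is bounded, and the instant is slow. By (2.3) and (2.9), $e^{-\delta\rho/2}\le C\hat\varphi^{3/2}$. Take the point $x$ from (2.2) and the logarithmic gradient $\tilde p-a$ of $\hat F$. By (2.2) and (2.8), all three errors in Condition 2 are $O(e^{-\delta\rho/2})$. This proves the claim.

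By induction on $\dim E$,
$$\hat\eta\doteq-\sum_{j=2}^lv_j\ln_{j-1}\sigma, \tag{2.11}$$
where the orthogonal system $v_2,\dots,v_l\in\hat E\cap\mathbb K^n$ belongs to a finite list.

*Step 4. Return to the original time.* By (2.10), $dt/d\sigma=e^{\kappa\sigma}h(\sigma)$, where $h$ has finite variation and a positive limit. The function $w=te^{-\kappa\sigma}$ satisfies $w'=h-\kappa w$ and $w''=h'-\kappa w'$. Since $h'$ is integrable, so is $w'$. Hence $w/h\to1/\kappa$. This means that $t\varphi\to\|v\|^2$ and $\ln t\doteq\kappa\sigma$.

If $A$ increases to infinity and $B\doteq A$, then $\ln B\doteq\ln A$. Thus $\ln_jt\doteq\ln_{j-1}\sigma$ for $j\ge2$. Relations (2.10) and (2.11) now give (2.1) with $v_1=v$. □

**Theorem 1.** *Let $F$ be a tame $C^1$ function on a tame $C^1$ submanifold $M\subset\mathbb E^n_{++}$, and put $\tilde F(y)=F(e^y)$. Let $y(t)$ be a solution, defined for all $t\ge0$, of the system $\dot y=-\operatorname{grad}\tilde F(y)$ on $\ln M$ with the induced Euclidean metric. Then there are a point $y_*$, a number $F_*$ and $l\le n$ pairwise orthogonal non-zero vectors $v_j\in\mathbb K^n$ such that*
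$$y(t)=y_*-v_1\ln t-v_2\ln\ln t-\dots-v_l\ln_lt+o(1),\qquad t\,[\tilde F(y(t))-F_*]\to\|v_1\|^2. \tag{2.12}$$
*The remainder has finite length, and $v_1=0$ if $l=0$. Only finitely many collections $(F_*,v_1,\dots,v_l)$ occur among all such solutions.*

**Proof.** If $\tilde F(y(t))\to-\infty$, Lemma 2(b) applied to $-F$ gives $d\tilde F/dt\le-c\tilde F^2$. This is impossible on a half-line. So the limit $F_*$ is finite and $\dot y$ is square integrable. In particular, $F_*$ is one of the finitely many asymptotic critical values.

Apply Lemma 3 to $F-F_*$, with $E=\mathbb E^n$, $\eta=y$ and $\varphi=\tilde F(y)-F_*+e^{-t}$. Both conditions follow from $-\dot\varphi=\|\dot y\|^2+e^{-t}$. □

With $\mathbb K=\mathbb R$, the theorem applies to every function
$$\tilde F(y)=\Phi\big(e^{\langle a_1,y\rangle},\dots,e^{\langle a_N,y\rangle}\big),$$
where the $a_k$ are arbitrary real vectors and $\Phi$ is a tame $C^1$ function. Examples are exponential sums with coefficients of either sign, least-squares fitting of a sigmoid of a linear function, and rational functions of softmax probabilities with linear features. The logistic loss is also included, because $\ln(1+z)$ is tame for bounded $z\ge0$.

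## 3. CONTINUOUS AND DISCRETE METHODS ON THE ORTHANT

Consider the problem
$$\min f(x),\qquad g(x)=0_m,\qquad x\in\mathbb E^n_+, \tag{3.1}$$
where $f$ and $g$ are analytic in a neighbourhood of a compact set $\Omega\subset\mathbb E^n_+$. Put $L(x,u)=f(x)+u^\top g(x)$. For the exponential transformation, the method of [1] is
$$\dot x=-D^2(x)L_x(x,u),\qquad g_x(x)D^2(x)L_x(x,u)=\tau g(x),\qquad\tau\ge0. \tag{3.2}$$
Along its trajectories $g(x(t))=e^{-\tau t}g(x_0)$.

The constraint regularity condition (CRC) of [1] holds at $x$ if the vectors $g^j_x(x)$ and the unit vectors corresponding to the zero components of $x$ are linearly independent. The matrix $\Gamma=g_xD^2g_x^\top$ is then positive definite.

**Theorem 2.** *Let $x(t)\in\Omega$, $t\ge0$, be a positive $C^1$ solution of* (3.2). *Suppose that one of the following holds:*

(i) *$g(x_0)=0$;*

(ii) *$\tau>0$ and the CRC holds at the admissible points of $\Omega$;*

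(iii) *$\tau>0$, $g(x)=Ax-b$ with $A$ of rank $m$, and there is a positive admissible point.*

*Then there are $l\le n$ pairwise orthogonal non-zero rational vectors $v_j$ and numbers $c^i>0$ such that*
$$x^i(t)\sim c^i\,t^{-v_1^i}(\ln t)^{-v_2^i}\cdots(\ln_{l-1}t)^{-v_l^i},\qquad1\le i\le n. \tag{3.3}$$
*The trajectory has finite length. Its limit $x_*$ lies on the boundary of the orthant if and only if $l\ge1$, and in that case*
$$f(x(t))-f(x_*)\sim\|v_1\|^2/t. \tag{3.4}$$

**Proof.** We first check that, for some $\varepsilon>0$,
$$(1+\|u(t)\|)\,\|g(x(t))\|\le Ce^{-\varepsilon t}. \tag{3.5}$$
In case (i) the left-hand side vanishes. In case (ii) the trajectory approaches the admissible part of $\Omega$, so $\Gamma^{-1}$ and $u$ are bounded for large $t$.

In case (iii), let $\bar x$ be positive and admissible, and put $\hat x(t)=\bar x+e^{-\tau t}(x_0-\bar x)$. This vector is uniformly positive, and $A\hat x(t)=Ax(t)$. Integrate the identities
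$$\frac d{dt}\frac1{x^i}=L_{x^i}(x,u) \tag{3.6}$$
and take the scalar product with $\hat x(t)-x(t)$. The multipliers drop out, leaving $\sum_i\hat x^i/x^i\le C(1+t)$. Thus $\Gamma^{-1}$ and $u$ grow at most polynomially, and (3.5) follows.

We now treat the multipliers as additional variables. Cover $\Omega$ by finitely many open balls whose closures lie in the domain of analyticity, and let $O$ be their union. Put
$$M=(O\cap\mathbb E^n_{++})\times\mathbb E^m_{++},\qquad E=\mathbb E^n\times\{0\},\qquad F(x,w)=L(x,u)-f_*,$$
where $u^j=w^j-1/w^j$ and $f_*=\lim f(x(t))$. This limit exists by (3.5), since with $\eta=\ln x$ we have
$$df/dt=-\|\dot\eta\|^2+\tau u^\top g.$$

The function $F$ is tame with $\mathbb K=\mathbb Q$. Its logarithmic gradient consists of $D(x)L_x=-\dot\eta$ and the numbers $(w^j+1/w^j)g^j$, which are $O(e^{-\varepsilon t})$. For large $K$, the function $\varphi=f(x(t))-f_*+Ke^{-\varepsilon t}$ satisfies $-\dot\varphi\ge\|\dot\eta\|^2+e^{-\varepsilon t}$. Conditions 1 and 2 therefore hold, and Lemma 3 gives (3.3) and (3.4).

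Each $x^i(t)$ is the product of a function of finite variation and a bounded, eventually monotone function. Hence the length is finite. If $l\ge1$, some $v_1^i$ is non-zero. Boundedness forces it to be positive, so $x_*^i=0$. If $l=0$, then $x_*$ is positive. □

All $n$ levels can occur. Take $m=0$ and $f=x^1+x^1x^2+\dots+x^1\cdots x^n$. All coordinates decrease, and
$$\frac d{dt}\frac1{x^j}=x^1\cdots x^{j-1}(1+x^{j+1}+x^{j+1}x^{j+2}+\dots).$$
Successive integration shows first that all $x^j\to0$, and then that $x^1\sim1/t$ and $x^j\sim1/\ln_{j-1}t$ for $j\ge2$.

The discrete version of (3.2) is
$$x_{k+1}=x_k-\alpha D^2(x_k)L_x(x_k,u_k), \tag{3.7}$$
where $u_k$ is found from the second equation of (3.2).

**Theorem 3.** *Suppose either that $g$ is affine of rank $m$ and $g(x_0)=0$, or that $\tau>0$ and the CRC holds on $\Omega$. There is an $\bar\alpha>0$ such that, for $0<\alpha\le\bar\alpha$, every sequence* (3.7) *which starts at a positive point and remains in $\Omega$ satisfies the conclusions of Theorem* 2 *with $t=\alpha k$.*

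**Proof.** Put $q_k=D(x_k)L_x(x_k,u_k)$ and $g_k=g(x_k)$. In the first case $g_k=0$, and $q_k$ is an orthogonal projection of $D(x_k)f_x(x_k)$. In the second case the multiplier $u(x)$ is bounded on $\Omega$. So $\alpha\|q_k\|\le1/2$ for small $\alpha$. The iterates are then positive, and
$$\ln x_{k+1}=\ln x_k-\alpha q_k+O(\|q_k\|^2). \tag{3.8}$$

Let $\Phi_k=f(x_k)+K\|g_k\|$, where $K\ge1+\max_\Omega\|u\|$ in the second case. If $\alpha\tau\le1$, Taylor's formula gives
$$f(x_{k+1})-f(x_k)\le-\alpha\|q_k\|^2+\alpha\tau u_k^\top g_k+C\alpha^2\|D(x_k)q_k\|^2,$$
$$\|g_{k+1}\|\le(1-\alpha\tau)\|g_k\|+C\alpha^2\|D(x_k)q_k\|^2.$$
Therefore
$$\Phi_k-\Phi_{k+1}\ge\alpha\sum_i\big[1-C_1\alpha(x_k^i)^2\big](q_k^i)^2+\alpha\tau\|g_k\|. \tag{3.9}$$
Choose $\bar\alpha$ so that the square brackets are at least $1/2$ on $\Omega$. From now on constants may depend on $\alpha$. With $\Delta_k=\Phi_k-\lim\Phi_k$ we have
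$$\|q_k\|^2+\|g_k\|\le C(\Delta_k-\Delta_{k+1}),\qquad\|q_k\|^3\le C(\Delta_k^{3/2}-\Delta_{k+1}^{3/2}). \tag{3.10}$$

Put $\varphi_k=\Delta_k+K_1\Delta_k^{3/2}+e^{-k}$. Let $\eta$ and $\varphi$ be the piecewise-linear functions equal to $\ln x_k$ and $\varphi_k$ at $t=\alpha k$. Since $\Omega$ is bounded, we have $C_1\alpha(x_k^i)^2\le C_0e^{-|\eta^i|}$ on the $k$th interval, for a suitable $C_0$. Condition 1 follows from (3.8)–(3.10) if $K_1$ is large enough to absorb the cubic terms.

Suppose that $-\dot\varphi<\varphi^{3/2}$ at a point of the $k$th interval. Then $\|q_k\|^2$, $\|g_k\|$, $e^{-k}$ and $\varphi_k-\varphi$ are all $O(\varphi^{3/2})$, and hence so is $\Delta_k-\varphi$. This gives Condition 2 at the point corresponding to $(x_k,u_k)$, for the same $M$, $F$ and $E$ as in Theorem 2.

Lemma 3 now yields (3.3), finite length, and $\alpha k\Delta_k\to\|v_1\|^2$. We may choose $\bar\alpha$ to serve for two different values of $K$. Subtracting the two limits gives $k\|g_k\|\to0$, and (3.4) follows. □

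**Corollary 1.** *Under the assumptions of Theorem* 2 *or* 3*, suppose that $g_x$ has constant rank near $x_*$, and that some $d\in\ker g_x(x_*)$ has $d^i>0$ whenever $x_*^i=0$. Then $x_*$ is a Kuhn–Tucker point. The additional assumption is automatic in cases* (ii) *and* (iii) *and in Theorem* 3.

**Proof.** The last assertion follows from the CRC or, for affine constraints, by taking $d=\bar x-x_*$ with $\bar x$ positive and admissible.

Suppose that $x_*$ is not a Kuhn–Tucker point. By Farkas' lemma we can choose $d$ so that also $\langle f_x(x_*),d\rangle<0$. Let $d(x)$ be the projection of $d$ on to $\ker g_x(x)$. For large $K$, the function $B=K+\sum_id^i(x)/x^i$ is at least $c\sum_i1/x^i$ near $x_*$. By (3.6) and (3.8), respectively,
$$\dot B\le-c+C\|\dot x\|B,\qquad B_{k+1}\le-c+\big[1+C(\|x_{k+1}-x_k\|+\|q_k\|^2)\big]B_k.$$
The length is finite and $\sum\|q_k\|^2<\infty$. By Gronwall's inequality $B$ becomes negative, which is a contradiction. □

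## 4. PROBLEMS WITH A SEMIDEFINITENESS CONSTRAINT

The notation of this section is independent of the previous ones. Let $\Pi$ be the cone of real positive semidefinite matrices of order $n$, with scalar product $\langle X,Y\rangle=\operatorname{tr}XY$. We minimize a polynomial $f$ on $\Pi$, with no equality constraints. The matrix analogue of (3.2) is
$$\dot X=-Xf_X(X)X,\qquad\text{or}\qquad dX^{-1}/dt=f_X(X). \tag{4.1}$$
This is the gradient system of $f$ in the metric $\operatorname{tr}(X^{-1}dX)^2$, which is invariant under congruence.

A point $X\in\Pi$ is a Kuhn–Tucker point if $f_X(X)\in\Pi$ and $Xf_X(X)=0$. If a trajectory converges to $X_*$, then $X^{-1}(t)/t\to f_X(X_*)$, so $X_*$ is such a point. However, a bounded trajectory need not converge.

**Example.** Let $n=3$, and let $Y$ be a block of order 2. Put
$$X=\begin{bmatrix}Y&w\\w^\top&z\end{bmatrix},\qquad36f(X)=z(70-2\operatorname{tr}Y)-25\|w\|^2+4w^\top Yw,$$
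$$X_0=\begin{bmatrix}3&1&1\\1&2&0\\1&0&1\end{bmatrix},\qquad A=\frac1{12}\begin{bmatrix}0&-1&0\\1&0&0\\0&0&-6\end{bmatrix},\qquad Q(t)=\exp(A\ln t),$$
where $\exp$ is now the matrix exponential. Direct calculation gives
$$-A^\top X_0^{-1}-X_0^{-1}A=\frac1{36}\begin{bmatrix}2&0&-13\\0&-2&4\\-13&4&60\end{bmatrix}=f_X(X_0).$$
Since $f(QXQ^\top)=f(X)/t$, the curve $Q(t)X_0Q^\top(t)$, $t\ge1$, solves (4.1). It is positive definite and bounded. Its block $Y$ is not scalar and rotates through the angle $(\ln t)/12$, so the limit set is a circle.

We will show that any polynomial motion can take the place of this rotation. Let $S$ be the unit sphere in $\mathbb E^d$, $d\ge2$.

**Lemma 4.** *Let $P$ be a polynomial vector-function on $S$. For every sufficiently large $\gamma$ there is a polynomial vector-function $P^\#$ such that, on $S$,*
$$\|P\|^2+\|P^\#\|^2=\text{const},\qquad\|dP\|^2+\|dP^\#\|^2=\gamma^2\|d\theta\|^2,$$
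*and the point $\theta\in S$ is a linear function of $P^\#(\theta)$.*

**Proof.** Let the components of $e(\theta)$ form an orthonormal basis, in $L^2(S)$, of the polynomials of degree at most $\max(1,\deg P)$. Orthogonal transformations of $\theta$ act on $e$ by orthogonal matrices. Hence $\|e\|$ is constant and $\|de\|^2=c_0\|d\theta\|^2$, with $c_0>0$. Write $P=Te$ on $S$, and put $P^\#=(\gamma^2I/c_0-T^\top T)^{1/2}e$. For large $\gamma$ the matrix here is positive definite, and all three assertions follow. □

**Theorem 4.** *Let $v(\theta)$ be a polynomial vector field tangent to $S$. There are an order $n$, a polynomial $f$, a polynomial embedding $\iota$ of $S$ in the boundary of $\Pi$, and a non-empty open set $U\subset\operatorname{int}\Pi$ with the following properties.*

(a) *For every solution $\theta(s)$ of $d\theta/ds=v(\theta)$ on $S$, system* (4.1) *has a trajectory in $U$ such that*
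$$X(t)=\iota(\theta(\ln t))+O(t^{-1/4}).$$

(b) *The point $\iota(\theta)$ is a Kuhn–Tucker point if and only if $\|v(\theta)\|\le1$.*

(c) *Every trajectory starting in $U$ exists for all later time and is bounded. All its limit points belong to $\iota(S)$.*

**Proof.** We construct a submanifold whose induced metric produces the required motion. We then choose $f$ so that this submanifold is invariant and attracting.

*Step 1. The submanifold.* Congruence by a triangular matrix shows that
$$X=\begin{bmatrix}A+zmm^\top&zm\\zm^\top&z\end{bmatrix}\ \Longrightarrow\ \operatorname{tr}(X^{-1}dX)^2=\operatorname{tr}(A^{-1}dA)^2+2z\,dm^\top A^{-1}dm+\frac{dz^2}{z^2}. \tag{4.2}$$
For a vector $b$, put
$$W(b)=\begin{bmatrix}I&b\\b^\top&1+\|b\|^2\end{bmatrix},\qquad W^{-1}(b)=\begin{bmatrix}I+bb^\top&-b\\-b^\top&1\end{bmatrix}.$$
These matrices have determinant 1. By (4.2), the map $b\mapsto W^{-1}(b)$ induces the metric $2\|db\|^2$.

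Let $\lambda$ be a large number, to be fixed in Step 3. Put $\Lambda=\lambda^2+2$ and $\mu=\Lambda/\lambda$, so that $\mu^2>\Lambda$. By Lemma 4 there is a polynomial vector $u_1$ for which $(\mu^2-\Lambda)\|v\|^2+\|u_1\|^2$ is constant on $S$. Apply Lemma 4 again, to $P=(\lambda\theta+4\mu v,\,4u_1)$, taking $\gamma$ so large that also
$$\gamma^2/8\ge\lambda^2+2\mu^2\max_S\|v\|^2. \tag{4.3}$$
Put $u_2=P^\#/\sqrt{1+\gamma^2}$, and define the polynomial vectors
$$q=(\lambda\theta,\,0,\,u_2),\qquad a=(\mu v,\,u_1,\,0),\qquad b=-(q+4a)/\gamma,\qquad h=(q,\gamma),$$
where $q$ and $a$ are divided into blocks of the same sizes.

Let $\mathcal X(\theta,r)=\operatorname{diag}(\mathcal X_1,\mathcal X_2)$, where
$$\mathcal X_1=\begin{bmatrix}Y(\theta)&rh\\rh^\top&r^2\end{bmatrix},\qquad Y(\theta)=W^{-1}(b)+hh^\top,\qquad\mathcal X_2=r^4W^{-1}(\theta).$$
For $r>0$ this matrix is positive definite. Its inverse is a polynomial in $\theta$ and $1/r$, of degree at most 4 in $1/r$. Denote by $\Sigma$ and $\Sigma_1$ the images of $S\times(0,\infty)$ under $\mathcal X$ and $\mathcal X_1$, and put $\iota(\theta)=\mathcal X(\theta,0)$.

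The last column of $Y(\theta)$ contains the block $(\gamma+1/\gamma)u_2$. By Lemma 4, $\theta\in S$ is therefore a linear function $\vartheta(Y)$. Also, $r$ is the last component of $rh$ divided by $\gamma$. So $\mathcal X$, $\mathcal X_1$ and $\iota$ are embeddings.

Put $r=e^{-s/4}$. By (4.2), the two blocks induce the forms
$$\mathcal G_1=2\|db\|^2+2\|dq-a\,ds\|^2+\frac{\gamma^2+2}8\,ds^2,\qquad\mathcal G_2=2\|d\theta\|^2+(d+1)\,ds^2.$$
The choice of $u_2$ gives $\|db\|^2+\|du_2\|^2=\|d\theta\|^2$. Together with the choice of $\mu$ and $u_1$, this yields
$$\mathcal G_1+\mathcal G_2=2\Lambda\|d\theta-v\,ds\|^2+\kappa\,ds^2, \tag{4.4}$$
where $\kappa>0$ is a constant. Moreover, by (4.3),
$$\mathcal G_1\ge2\|\lambda\,d\theta-\mu v\,ds\|^2+\gamma^2ds^2/8\ge\lambda^2(\|d\theta\|^2+ds^2). \tag{4.5}$$

*Step 2. The objective function.* Let $\mathcal D=\langle v,\partial_\theta\rangle+\partial_s$, where $\partial_s=-(r/4)\partial_r$. The matrix $Z(\theta,r)=r^4\mathcal D(\mathcal X^{-1})$ is a polynomial in $\theta$ and $r$. By (4.4), on $S\times(0,\infty)$ we have
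$$\langle Z,d\mathcal X\rangle=-r^4(\mathcal G_1+\mathcal G_2)(\mathcal D,\cdot)=-\kappa r^4\,ds=d(\kappa r^4). \tag{4.6}$$

For an arbitrary symmetric matrix $X$, let $Y$, $w$ and $z$ be the parts occupying the positions of $Y(\theta)$, $rh$ and $r^2$. In the next two formulae, $\theta$ stands for $\vartheta(Y)$, and $r$ for the last component of $w$ divided by $\gamma$:
$$f_0(X)=\kappa r^4+\langle Z,X-\mathcal X\rangle+\tfrac12(\|\theta\|^2-1)\langle Z,\mathcal X_\theta\theta\rangle,$$
$$p(X)=r^4\big[\|Y-Y(\theta)\|^2+(\|\theta\|^2-1)^2\big]+r^2\|w-rh(\theta)\|^2+(z-r^2)^2.$$
Here $\mathcal X_\theta\theta$ is the derivative of $\mathcal X$ in the radial direction $\theta$. We take $f=f_0+Kp$, where $K$ is a large constant.

On $\Sigma$ we have $dp=0$ and
$$df_0=\langle Z,dX\rangle+d(\kappa r^4)-\big\langle Z,\ \mathcal X_\theta(d\theta-\theta\langle\theta,d\theta\rangle)+\mathcal X_r\,dr\big\rangle.$$
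The last two terms cancel by (4.6). Thus $f_X=Z$ on $\Sigma$. By the definition of $Z$, the curves $\mathcal X(\theta(\ln t),t^{-1/4})$ satisfy (4.1). This proves (a), since $U$ will contain $\Sigma$.

Letting $r\to0$, we obtain $f_X(\iota(\theta))=\operatorname{diag}(0,B(\theta))$, where
$$B(\theta)=W(\theta)+W_\theta(\theta)v=\begin{bmatrix}I&\theta+v\\(\theta+v)^\top&1+\|\theta\|^2+2\langle\theta,v\rangle\end{bmatrix}.$$
The second block of $\iota(\theta)$ vanishes, so complementarity holds. The Schur complement of $I$ in $B$ is $1-\|v\|^2$. This proves (b).

*Step 3. Attraction.* Congruence by $\operatorname{diag}(I,\varepsilon,\varepsilon^2I)$ is an isometry which sends $\mathcal X(\theta,r)$ to $\mathcal X(\theta,\varepsilon r)$. It multiplies $f_0$ and $p$ by $\varepsilon^4$. Near $\Sigma$, write
$$X^{-1}=\begin{bmatrix}X_1^{-1}&H\\H^\top&X_2^{-1}\end{bmatrix}.$$
Describe $X_1$ by geodesic normal coordinates $(\theta,s,\xi)$ about $\Sigma_1$. Here $(\theta,s)$ gives the foot point, and $\xi$ is a normal vector, of Riemannian length $\|\xi\|$. By the scaling symmetry and the compactness of $S$, these coordinates exist in a tube of constant width. Put
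$$\zeta=e^{-s}X_2^{-1}-W(\theta),\qquad\chi=e^{-s/2}\operatorname{diag}(I,e^{-s/4})H,\qquad N^2=\|\xi\|^2+\|\zeta\|^2+\|\chi\|^2.$$

Change time by $d\sigma=e^{-s}dt$, and denote $d/d\sigma$ by a prime. The system in these variables is smooth and invariant under translation of $s$. The manifold $N=0$ is invariant, and on it $\theta'=v$ and $s'=1$. We estimate the terms of first order in $N$. The constants $C$ and $c$ below do not depend on $K$, although the remainders $O(\cdot)$ may.

The function $f$ does not depend on the off-diagonal block of $X$, so $H$ is constant along trajectories. Hence
$$\langle\chi,\chi'\rangle\le-\tfrac12\|\chi\|^2+O(N^3). \tag{4.7}$$
The other equations are even in $\chi$, so $\chi$ does not enter them to first order.

The function $p$ depends only on the first block. On $\Sigma_1$ its Hessian is positive semidefinite, and the kernel is exactly the tangent space of $\Sigma_1$. To first order, its gradient is therefore normal to $\Sigma_1$ and does not affect $\theta'$ or $s'$. In the normal directions it gives
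$$\tfrac12(\|\xi\|^2)'\le-(cK-C)\|\xi\|^2+C\|\xi\|\,\|\zeta\|+O(N^3). \tag{4.8}$$

The second block enters $f$ only through the term $\langle B(\vartheta(Y)),X_2\rangle$. Suppose that $\xi=0$ and $\chi=0$. Then the deviation of $(\theta',s')$ from $(v,1)$ is minus the $\mathcal G_1$-gradient of $\langle B(\theta),T\rangle$, where $T=(W+\zeta)^{-1}-W^{-1}$ is held fixed. Using (4.5), we obtain in general
$$\|\theta'-v\|+|s'-1|\le C_v\lambda^{-2}\|\zeta\|+C\|\xi\|+O(N^2),$$
where $C_v$ depends only on $v$ and $d$. By (4.1),
$$\zeta'=B(\vartheta(Y))-s'(W+\zeta)-W_\theta\theta',$$
and $\|\vartheta(Y)-\theta\|\le C\|\xi\|+O(N^2)$. Since $B=W+W_\theta v$, we can fix $\lambda$, depending only on $v$ and $d$, so that
$$\langle\zeta,\zeta'\rangle\le-\tfrac34\|\zeta\|^2+C\|\xi\|\,\|\zeta\|+O(N^3). \tag{4.9}$$

With $\lambda$ and $\gamma$ fixed, choose $K$ large and add (4.7)–(4.9). This gives $(N^2)'\le-N^2+O(N^3)$. Hence, on a sufficiently thin tube $U=\{N<N_0\}$,
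$$(N^2)'\le-N^2/2,\qquad1/2\le s'\le2. \tag{4.10}$$
Trajectories do not leave $U$. Along them $N\to0$, $s\to\infty$ and $t=\int e^s\,d\sigma\to\infty$. Therefore $X(t)-\iota(\theta)\to0$, where $\theta$ is the current foot point. This proves (c). □

**Corollary 2.** *There is a polynomial $f$ for which all trajectories of* (4.1) *starting in a non-empty open subset of $\operatorname{int}\Pi$ are bounded, do not converge, and have no Kuhn–Tucker limit points. For the same $f$ and any $\alpha>0$, the iterates*
$$X_{k+1}=X_k-\alpha X_kf_X(X_k)X_k$$
*are positive definite, bounded and without Kuhn–Tucker limit points, for all $X_0$ in a non-empty open set.*

**Proof.** Take $d=2$ and $v(\theta)=2(-\theta^2,\theta^1)$ in Theorem 4. Then $\|v\|=2$ on $S$. The first assertion follows from (b) and (c), since the limit of a convergent trajectory would be a Kuhn–Tucker point.

For the second assertion, put $\delta_k=\alpha e^{-s_k}$. By the scaling symmetry, one iteration changes the coordinates of Step 3 by $\delta_k$ times their derivatives with respect to $\sigma$, with an error $O(\delta_k^2)$. For small $\delta_k$, (4.10) gives
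$$N_{k+1}^2\le(1-\delta_k/2)N_k^2+C\delta_k^2,\qquad\delta_k/3\le s_{k+1}-s_k\le3\delta_k.$$
If $X_0\in U$ and $s_0$ is large, the iterates remain in $U$. Then $s_k\to\infty$, $\delta_k\to0$ and $\sum\delta_k=\infty$. Hence $N_k\to0$, and all limit points belong to $\iota(S)$. □

Any polynomial vector field in $\mathbb E^{d-1}$ becomes a polynomial field on $S$ after stereographic projection and multiplication by a power of the squared distance to the pole. Thus the limit set of any bounded trajectory of a polynomial system, including a chaotic one, occurs up to a smooth embedding as the limit set of a trajectory of (4.1).
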